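# One Fixed Template Gives Data-Driven Polytopic Robust Control Invariant Sets with Quasi-Polynomial Loss, under a Contraction Margin and Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted-complexity methods look for a robust control invariant (RCI) set among the linear images of a polytope chosen in advance. We prove a size guarantee for one such template, the product of regular $2q$-gons, that is uniform over linear plants with $n$ states, $m$ inputs and symmetric constraints. Let $\lambda=(1-\varepsilon)\cos(\pi/2q)$ with $0<\varepsilon\le1/2$, and let $\mathcal S_\lambda$ be the largest $\lambda$-contractive set of the true plant under arbitrary feedback. Some linear image of the template contains $\mathcal S_\lambda/\kappa$ and is RCI, under one linear gain, for all models consistent with the data. Here $\kappa=\sqrt{n+m}\,\exp O(\log^2(n/\varepsilon)\log(1/\varepsilon))$. The data must be persistently exciting, and the disturbance set must be smaller than $\mathcal S_\lambda$ by $\kappa$ times a data-coverage factor. In even dimension, the threshold $\cos(\pi/2q)$ is sharp and the number of facets is optimal up to a constant. The proof rests on a new normal form: every strict contraction is similar, with quasi-polynomial condition number, to a small perturbation of a Jordan matrix with blocks of logarithmic size.

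## I. Introduction

The usual certificate that a constrained system can be operated safely is a *robust control invariant* (RCI) set [1]. The largest such set can have too many facets to be useful. Restricted-complexity methods therefore fix a polytope $\Theta=\{\theta:\|P\theta\|_\infty\le1\}$, the *template*, and search for a matrix $W$ and a gain $K$ that make $W\Theta$ invariant [2]–[4]. Mejari and Gupta [5] extended this idea to unknown plants by requiring invariance for every model that explains one noisy trajectory. On a planar example, their sets are about as large as model-based ones.

In their setting the user chooses $P$ without knowing the plant. Is any such blind choice good for all plants?

Earlier work gives partial answers. Invariant polytopes can be built from the real Jordan form, and invariant parallelotopes exist when all eigenvalues satisfy $|\operatorname{Re}z|+|\operatorname{Im}z|<1$ [6], [7]; see also [8]. These results do not control the size of the set, since a Jordan basis can be arbitrarily ill-conditioned. Rescaling a Schur form bounds the loss only by $(n/\varepsilon)^{O(n)}$, where $\varepsilon$ is the contraction margin. Maximal admissible sets [9] avoid this loss, but their shape depends on the plant. The universal classes of [10] approximate every compact convex set, which at small fixed error takes exponentially many facets already for the ball. We know of no earlier subexponential bound on the loss for a fixed template with polynomially many facets.

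Approximate diagonalization does not supply such a bound. Every matrix has a nearby matrix with polynomially conditioned eigenvectors [11]–[14], but that error is small in the *original* basis. Invariance needs a small error in the *new* basis, and diagonalization then has exponential cost (Proposition 3). Jordan-like forms with bounded condition number are also considered in [15], [16].

This paper proves the following.

1. Every real matrix of norm at most $1-\varepsilon$ has an approximate Jordan form with blocks of logarithmic size, inverse-polynomial error in the new basis, and condition number quasi-polynomial in $n/\varepsilon$ (Theorem 2).
2. For symmetric constraints, persistently exciting data and quasi-polynomially small noise, the product of regular $2q$-gons solves the problem of [5]. Its loss against the largest $(1-\varepsilon)\cos(\pi/2q)$-contractive set of the true plant is quasi-polynomial (Theorem 6). The case $q=2$ is the cube, that is, the low-complexity sets of [2], [3].
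3. In even dimension, this template can be infeasible at every rate above $\cos(\pi/2q)$. At rate $\lambda$, order $n/\sqrt{1-\lambda}$ facets suffice, and this order is necessary even for templates adapted to the plant (Propositions 1 and 2).

The constants are large, and we do not claim that the iteration of [5] finds these sets. The proof borrows the Grushin reduction [17], the normal form that exposes zero dynamics [18], regularization by random perturbation [11]–[13], and Rota's renorming [19].

Paper organization: Section II collects the tools and Section III states the problem. Section IV proves the normal form, and Section V turns it into an RCI set. Section VI gives examples that mark the limits of the results.

## II. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the unit ball, and $\operatorname{cond}W=\|W\|\|W^{-1}\|$. The $k\times k$ shift $S_k$ has ones on its subdiagonal. For $z\in\mathbb C$, let
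$$R(z)=\begin{bmatrix}\operatorname{Re}z&\operatorname{Im}z\\-\operatorname{Im}z&\operatorname{Re}z\end{bmatrix}.$$

The pseudo-hyperbolic distance $d(\zeta,z)=|\zeta-z|/|1-\bar z\zeta|$ is a metric on the open unit disc. It satisfies
$$1-d(\zeta,z)^2=\frac{(1-|\zeta|^2)(1-|z|^2)}{|1-\bar z\zeta|^2},\qquad d(\zeta,z)\le\tfrac15\ \Rightarrow\ |\zeta-z|\le\tfrac12(1-|z|).\tag{1}$$

We use three classical facts.

* *Riesz representation* [20]. A subharmonic function on $\mathbb C$ that is $k\log|\zeta|+O(1)$ at infinity equals a constant plus $\int\log|\zeta-w|\,d\mu(w)$, for a positive measure $\mu$ of mass $k$.
* *Bernstein's inequality.* On a closed disc of radius $r$, a matrix polynomial $Q$ of degree at most $n$ satisfies $\max\|Q'\|\le(n/r)\max\|Q\|$.
* *John's theorem* [21]. If $\mathbb B$ is the smallest-volume ellipsoid containing a symmetric convex body in $\mathbb R^n$, then the body contains $\mathbb B/\sqrt n$. There are contact points $u_j$ and weights $w_j>0$ with $\sum_jw_ju_ju_j^\top=I$. The ellipsoid is unique.

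**Lemma 1 (Perturbing one row).** *Let $t$ be uniform on the unit disc and $Y=Y_0+e_i(t\alpha_1+\bar t\alpha_2)$, where $\alpha_1,\alpha_2$ are row vectors. For $s>0$, the probability that $Y$ is invertible and $|\alpha_1Y^{-1}e_i|+|\alpha_2Y^{-1}e_i|>1/s$ is at most $2s$.*

*Proof.* The numbers $m_j=\alpha_j\operatorname{adj}(Y)e_i$ do not depend on $t$, and $\det Y=\det Y_0+tm_1+\bar tm_2$. The event implies $|\det Y|<s(|m_1|+|m_2|)$. The real-linear map $t\mapsto tm_1+\bar tm_2$ has norm $|m_1|+|m_2|$, so $t$ is confined to a strip of width $2s$. ∎

## III. Problem Setting

### A. Data-generating system and constraints

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W,$$
with unknown $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The constraints are $x\in\mathcal X$ and $u\in\mathcal U$. The sets $\mathcal X,\mathcal U,\mathcal W$ are known bounded polytopes with nonempty interior, symmetric about the origin.

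### B. Feasible model set and informative data

One trajectory is recorded. With $v(k)=(x(k),u(k))$, the feasible models are
$$\mathcal M=\{M:\ x(k+1)-Mv(k)\in\mathcal W,\ k=1,\dots,T\}.$$
This set contains $[A\ B]$. We assume that the $v(k)$ span $\mathbb R^{n+m}$. The *coverage factor* $\rho$ is the smallest number with $\mathcal X\times\mathcal U\subseteq\rho\operatorname{conv}\{\pm v(k)\}$. Two feasible models satisfy $(M-M')v(k)\in2\mathcal W$, so
$$(M-M')(\mathcal X\times\mathcal U)\subseteq2\rho\,\mathcal W\qquad(M,M'\in\mathcal M).\tag{2}$$

### C. RCI set, template and benchmark

**Problem 1** [5]. Given $P\in\mathbb R^{n_p\times n}$, find $K$ and an invertible $W$ such that $\mathcal C=\{x:\|PW^{-1}x\|_\infty\le1\}$ satisfies $\mathcal C\subseteq\mathcal X$, $K\mathcal C\subseteq\mathcal U$ and
$$M\begin{bmatrix}I\\K\end{bmatrix}\mathcal C+\mathcal W\subseteq\mathcal C\qquad\text{for all }M\in\mathcal M.$$

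Fix an integer $q\ge2$ and put $\lambda_q=\cos(\pi/2q)$. Let $P_q$ be block diagonal with $\lfloor n/2\rfloor$ blocks, each having the rows $(\cos\frac{j\pi}q,\sin\frac{j\pi}q)$ for $0\le j<q$. If $n$ is odd, add a scalar block $1$. Thus $P_2=I$, and $P_q$ has at most $nq/2$ rows. Its template $\Theta_q$ is a product of regular $2q$-gons of inradius $1$ and circumradius $1/\lambda_q$, with one interval if $n$ is odd. In particular, $\mathbb B\subseteq\Theta_q\subseteq\sqrt n\,\mathbb B$.

The benchmark $\mathcal S_\lambda$ is the set of initial states from which some input keeps the undisturbed true plant in $\lambda^k(\mathcal X\times\mathcal U)$ at every time $k\ge0$. It is convex and symmetric. It is the largest subset $\mathcal S$ of $\mathcal X$ such that every $x\in\mathcal S$ admits $u\in\mathcal U$ with $Ax+Bu\in\lambda\mathcal S$.

*Remark 1.* The benchmark has the exact model, nonlinear feedback and unlimited complexity. It contains every compact convex admissible set $\mathcal S$ that is RCI for the true plant against a disturbance set containing $(1-\lambda)\mathcal S$.

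## IV. A Well-Conditioned Approximate Jordan Form

**Theorem 2 (Approximate Jordan form).** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1/2$, $N\ge n/\varepsilon$, and $F\in\mathbb R^{n\times n}$ with $\|F\|\le1-\varepsilon$. Then there is a real invertible $W$ with*
$$W^{-1}FW=J+E,\qquad\|E\|\le\frac1N,\qquad\operatorname{cond}W\le\exp\Big(c\log^2N\,\log\frac1\varepsilon\Big).$$
*The matrix $J$ is block diagonal. It consists of blocks*
$$I_k\otimes R(z)+(1-|z|)\,S_k\otimes I_2,\qquad|z|\le1,\quad k\le c\log N,$$
*followed by real scalars in $[-1,1]$.*

The idea is as follows. Wherever $\zeta-F$ has very small singular values, $F$ has short approximate Jordan chains. We treat these chains as delay lines and choose their input and output matrices partly at random. The remaining states form the zero dynamics. The randomness makes the zero dynamics nearly diagonalizable, and the delay makes their coupling to the chains small.

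We may assume that $N$ exceeds any fixed absolute constant. Put
$$L=\lceil c_1\log N\rceil,\quad\Lambda=N^{c_2L},\quad\ell=\lceil6400\log\Lambda\rceil,\quad\Xi=e^{\log^2N\log(1/\varepsilon)},\quad\delta=\Xi^{-c_3},$$
where $c_1,c_2,c_3$ are large absolute constants. For large $N$ we have $\ell\le N$.

The constants hidden in $N^{O(1)}$ and $N^{O(L)}$ do not depend on $c_1,c_2,c_3$. We take $c_2$ so large that $\Lambda$ dominates each such quantity below. The symbol $O_*(t)$ denotes a quantity of norm at most $\Xi^Ct$, where $C$ may depend on $c_1,c_2$ but **not on $c_3$**. We choose $c_3$ last, so that the terms $O_*(\delta)$ are as small as needed.

### A. Sample points and approximate Jordan chains

Let $f_k(\zeta)=\|\wedge^k(\zeta-F)\|$ be the product of the $k$ largest singular values of $\zeta-F$, with $f_0=1$. The function $\log f_k$ is subharmonic and has a Riesz measure $\mu_k$ of mass $k$.

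Take the grid of squares of side $a=N^{-6}$ with a corner at $0$, and keep the squares that meet $\{|\zeta|\le1-\varepsilon/4\}$. For any $w$, the average of $1/|\zeta-w|$ over a square of side $a/2$ is at most $8/a$. Hence the concentric half-size square of each kept square in the upper half-plane contains a point $p$ with
$$\sum_{k=1}^n\int\frac{d\mu_k(w)}{|p-w|}\le\frac{8n^2}a.$$
These points and their conjugates are the *sample points*. They form an $a/2$-separated set $\mathcal Z$ of size $N^{O(1)}$.

Put $b=a/(16n^2)$. Since $\log\frac{|\zeta-w|}{|p-w|}\le\frac{|\zeta-p|}{|p-w|}$ and $f_k(\bar\zeta)=f_k(\zeta)$, we have
$$f_k(\zeta)\le2f_k(p)\qquad(p\in\mathcal Z,\ |\zeta-p|\le b,\ 0\le k\le n).\tag{3}$$
In particular, no sample point is an eigenvalue of $F$. All points $p$ and $p+b/16$ have modulus at most $1-\varepsilon/8$. Write
$$\eta_z=1-|z|,\qquad\beta_z(\zeta)=(\zeta-z)/\eta_z.$$

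**Lemma 3 (Chains).** *Let $p\in\mathcal Z$ and $z=p+b/16$. Suppose that $r\ge1$ singular values of $p-F$ are at most $s$. Then there are $B^0\in\mathbb C^{n\times r}$ and $C^0\in\mathbb C^{r\times n}$ with $\|B^0\|\le\Lambda$, $\|C^0\|=1$, and*
$$\|\beta_z(F)^LB^0\|\le\Lambda s,\qquad\|C^0\beta_z(F)^jB^0-\mathbf 1_{j=L-1}I\|\le\Lambda s\quad(0\le j<L).$$

*Proof.* Choose unitary $O_1,O_2$ such that $X(\zeta)=O_1(\zeta-F)O_2$ is diagonal at $\zeta=p$, with the singular values in decreasing order. Partition $X$ so that $X_{11}$ has size $k=n-r$. An empty determinant is $1$.

We have $|\det X_{11}(p)|=f_k(p)$, and (3) gives $|\det X_{11}|\le2f_k(p)$ for $|\zeta-p|\le b$. By the Schwarz lemma, $|\det X_{11}|\ge f_k(p)/2$ for $|\zeta-p|\le b/8$.

On that disc, the entries of $X_{11}^{-1}X_{12}$ are, up to sign, $k$-minors of $X$ divided by $\det X_{11}$. They have modulus at most $4$. The entries of $X_{22}-X_{21}X_{11}^{-1}X_{12}$ are $(k+1)$-minors divided by $\det X_{11}$. They have modulus at most $4f_{k+1}(p)/f_k(p)\le4s$. Therefore
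$$v(\zeta)=O_2\begin{bmatrix}-X_{11}^{-1}X_{12}\\I\end{bmatrix},\qquad C^0=[0\ \ I]\,O_2^*$$
satisfy $C^0v=I$, $\|v\|\le4n$ and $\|(\zeta-F)v\|\le4ns$.

Expand $v=\sum_jv_j\beta_z(\zeta)^j$ around $z$, and set $v_{-1}=0$. Then $C^0v_j=\mathbf 1_{j=0}I$. Since $\zeta-F=\eta_z(\beta_z(\zeta)-\beta_z(F))$, Cauchy's estimates on $|\zeta-z|=b/16$ give
$$\|v_j\|\le N^{O(L)},\qquad\|\beta_z(F)v_j-v_{j-1}\|\le N^{O(L)}s\qquad(0\le j<L).$$
Take $B^0=v_{L-1}$ and iterate, using $\|\beta_z(F)\|\le16/\varepsilon$. ∎

### B. Nodes and localizing functions

Define
$$\sigma(\zeta)=(1-|\zeta|^2)^{-\ell},\qquad k_p(\zeta)=\Big(\frac{1-|p|^2}{(1-\bar p\zeta)^2}\Big)^\ell.$$
By (1), $|k_p(\zeta)|=\sigma(\zeta)(1-d(\zeta,p)^2)^\ell$. Hence
$$k_p(p)=\sigma(p),\qquad|k_p|\le\sigma,\qquad|k_p(\zeta)|\le\Lambda^{-16}\sigma(\zeta)\ \text{ if }d(\zeta,p)\ge\tfrac1{20}.\tag{4}$$

Take a maximal subset of the upper sample points that is $1/100$-separated in $d$. Assign each upper sample point to a nearest member of this subset. This divides them into *cells*.

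For $p\in\mathcal Z$, let $r(p)$ count the singular values of $p-F$ that are at most $\delta\sigma(p)^2\Lambda^{-3}$. In each cell choose $p$ maximizing $r(p)$. Call $z=p+b/16$ the *node* of the cell and set $r_z=r(p)$. Every point of the cell is within $d$-distance $1/20$ of $z$. Also $\sigma(p)\le(1+b/\varepsilon)^\ell\sigma(z)\le2\sigma(z)$.

Lemma 3 gives matrices $B_z^0,C_z^0$, which are empty if $r_z=0$, with
$$\beta_z(F)^LB_z^0=\delta\,\sigma(z)^2\Delta_z,\qquad\|\Delta_z\|\le4\Lambda^{-2}.\tag{5}$$

Cells and nodes in the lower half-plane are defined by reflection. Throughout, a matrix attached to $\bar z$ is the conjugate of the one attached to $z$, and functions satisfy $f_{\bar z}(\zeta)=\overline{f_z(\bar\zeta)}$.

*Separating the nodes.* By separation of the cell centers, a $d$-ball of radius $1/2$ contains $O(1)$ nodes. So the annulus $2^{-j-1}<1-|z|\le2^{-j}$ has $O(1)$ nodes in each angular interval of length $h=2^{-j}$. With $\alpha=1-|\zeta|$, formula (1) bounds its contribution to $\sum_z(1-d(\zeta,z)^2)$ by a constant times
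$$\sum_{i\ge1}\frac{\alpha h}{(\alpha+ih)^2}\le1.$$
There are $O(\log(1/\varepsilon))$ occupied annuli, and $d\ge e^{-(1-d^2)}$ for $1/2\le d\le1$. It follows that the product of $d(\zeta,z)$ over any set of nodes with $|\zeta-z|\ge b/16$ is at least $N^{-O(1)}$.

Now put
$$\omega_z(\zeta)=\prod_{\text{nodes }z'\ne z}\Big(\frac{\zeta-z'}{1-\overline{z'}\zeta}\Big)^L.$$
Then $|\omega_z|\le1$ on the unit disc. At sample points, $|\omega_z|^{-1}\le\Lambda$ and $|\beta_z|^{\pm L}\le\Lambda$.

Let $t_z$ be the Taylor polynomial of degree $L-1$ of $\sigma(z)/(k_z\omega_z)$ at $z$. On $|\zeta-z|\le N^{-7}$ we have $|\sigma(z)/k_z|\le2$ and $|\omega_z|^{-1}\le N^{O(L)}$. Cauchy's estimates give $|t_z|\le\Lambda$ on the unit disc. Thus $\chi_z=k_z\omega_zt_z$ vanishes to order $L$ at all other nodes, and
$$\chi_z-\sigma(z)\text{ vanishes to order }L\text{ at }z,\qquad|\chi_z|\le\Lambda|k_z|.\tag{6}$$

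*Two plateau functions.* For an upper node $z$, let
$$\varphi_z=\sum_{p\in\mathcal Z,\ d(p,z)\le1/20}\alpha_pk_p,\qquad\psi_z=\sum_{p\in\mathcal Z,\ d(p,z)\le1/10}\alpha_pk_p,$$
with independent coefficients $\alpha_p$ uniform on the unit disc. Suppose $\zeta$ is one of the points in a sum. Conditioning on the other coefficients shows that the sum has modulus below $s\sigma(\zeta)$ at $\zeta$ with probability at most $s^2$. A union bound and (4) let us fix the coefficients so that, for every node $z$ and every $\zeta\in\mathcal Z$:

* $|\varphi_z|,|\psi_z|\le N^{O(1)}\sigma$, and $\psi_z\ne0$.
* $|\varphi_z|\ge N^{-O(1)}\sigma$ if $d(\zeta,z)\le\frac1{20}$, and $|\varphi_z|\le N^{O(1)}\Lambda^{-16}\sigma$ if $d(\zeta,z)>\frac1{10}$.
* $|\psi_z|\ge N^{-O(1)}\sigma$ if $d(\zeta,z)\le\frac1{10}$, and $|\psi_z|\le N^{O(1)}\Lambda^{-16}\sigma$ if $d(\zeta,z)>\frac15$.

### C. Input and output matrices

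For $\Gamma_z\in\mathbb C^{n\times r_z}$ and $G_z\in\mathbb C^{r_z\times n}$ with entries in the unit disc, set
$$B_z=\sigma(z)^{-2}\chi_z(F)B_z^0+\delta\,\psi_z(F)\Gamma_z,\qquad C_z=C_z^0\chi_z(F)+G_z\,(\varphi_z\omega_z\beta_z^L)(F),\tag{7}$$
and
$$g_z=\eta_z\beta_z(F)^LB_z,\qquad h_z=\eta_zC_z\beta_z(F)^L.$$
Use (5) in $g_z/\delta$, and then replace the argument $F$ by a sample point $\zeta$ in $g_z/\delta$ and $h_z$. This gives
$$\hat g_z=\eta_z\beta_z^L\hat\Gamma_z,\qquad\hat\Gamma_z=\beta_z^{-L}\chi_z\Delta_z+\psi_z\Gamma_z,\qquad\hat h_z=\eta_z\beta_z^L\big(\chi_zC_z^0+\varphi_z\omega_z\beta_z^LG_z\big).$$
Let $g,\hat g,\hat\Gamma$ be the block rows, and $h,\hat h$ the block columns, formed over all nodes. Put
$$D=\operatorname{diag}(\eta_z\beta_z^LI_{r_z}),\qquad Y=\delta^{-1}(\zeta-F)+\hat\Gamma\hat h.$$
Note that $\hat g=\hat\Gamma D$.

**Lemma 4 (Small loop gain).** *The matrices $G_z,\Gamma_z$ can be chosen so that, at every sample point, $Y$ is invertible and*
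$$\|Y^{-1}\|\le2\Lambda^{13},\qquad\|\hat hY^{-1}\hat g\|\le N^{O(1)}2^{-L}.$$

*Proof.* Write $\sigma=\sigma(\zeta)\ge1$. By (5) and (6), $\|\hat\Gamma_z\|\le4|k_z|+n|\psi_z|$. If $d(\zeta,z)\le1/5$, then $|\beta_z|\le1/2$ by (1). Otherwise $\|\hat\Gamma_z\|\le N^{O(1)}\Lambda^{-16}\sigma$. Hence
$$\|\hat\Gamma\|\le N^{O(1)}\sigma,\qquad\|\hat g\|\le N^{O(1)}2^{-L}\sigma.\tag{8}$$
Similarly, $\|\hat h_z\|\le\Lambda^2(|k_z|+n|\varphi_z|)$. Hence
$$\|\hat h_z\|\le\Lambda^3\sigma,\qquad\|\hat h_z\|\le N^{O(1)}\Lambda^{-14}\sigma\ \text{ if }d(\zeta,z)>\tfrac1{10}.\tag{9}$$

*Choice of $G_z$.* For upper nodes, draw the entries independently and uniformly from the unit disc. Let $\zeta$ lie in the cell of $z$. Let $Q$ consist of orthonormal right singular vectors for the $r_z$ smallest singular values of $\zeta-F$.

The square matrix $\hat h_zQ$ is almost surely invertible. Entry $(i,j)$ of $G_z$ enters only its row $i$, where it multiplies $\gamma e_j^\top Q$. Here $\gamma=\eta_z\varphi_z\omega_z\beta_z^{2L}$, so $|\gamma|\ge\sigma\Lambda^{-4}$. By Lemma 1 and a union bound, we can fix the $G_z$ so that all entries of $\gamma Q(\hat h_zQ)^{-1}$ are at most $N^{O(1)}$ in modulus, for every such $\zeta$. Then $\|(\hat h_zQ)^{-1}\|\le\Lambda^5/\sigma$.

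Write $x=Qx_1+x_2$ with $Q^*x_2=0$. Since $r(\zeta)\le r_z$,
$$\|x_2\|\le\frac{\Lambda^3\|(\zeta-F)x\|}{\delta\sigma^2},\qquad\|x_1\|\le\frac{\Lambda^5\|\hat h_zx\|}\sigma+\Lambda^8\|x_2\|.$$
Consequently, for all $x$,
$$\|x\|\le\Lambda^{12}\Big(\frac{\|(\zeta-F)x\|}{\delta\sigma^2}+\frac{\|\hat hx\|}\sigma\Big).\tag{10}$$
By conjugation this also holds at the lower sample points.

*Choice of $\Gamma_z$.* Draw these entries in the same way. Then $\det Y$ is a polynomial in the entries and their conjugates. It is not the zero polynomial. Indeed, if the conjugates are treated as independent variables, we can make $\hat\Gamma=0$ because every $\psi_z\ne0$, and $\zeta-F$ is invertible. So $Y$ is almost surely invertible.

Entry $(i,j)$ of $\Gamma_z$, say $t$, enters only row $i$ of $Y$, as
$$t\,\psi_ze_j^\top\hat h_z+\bar t\,\psi_{\bar z}e_j^\top\hat h_{\bar z}.$$
By Lemma 1 and a union bound, we can fix the $\Gamma_z$ so that
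$$\|\psi_z\hat h_zY^{-1}\|\le N^{O(1)}\tag{11}$$
for all nodes and all sample points.

*Conclusion.* Let $x=Y^{-1}e$. Use (11) for nodes with $d(\zeta,z)\le1/10$, and (9) for the others. This gives
$$\|\hat hx\|\le N^{O(1)}\big(\|e\|/\sigma+\Lambda^{-14}\sigma\|x\|\big).$$
Insert this and $(\zeta-F)x/\delta=e-\hat\Gamma\hat hx$ into (10). We get $\|x\|\le\Lambda^{13}\|e\|/\sigma^2+\|x\|/\Lambda$. Thus $\|Y^{-1}\|\le2\Lambda^{13}/\sigma^2$, and then $\|\hat hY^{-1}\|\le N^{O(1)}/\sigma$. Multiplying by the bound on $\hat g$ in (8) finishes the proof. ∎

We fix $c_1$ so that $\|\hat hY^{-1}\hat g\|\le N^{-6}$.

### D. Dynamics in the transformed state-space

Let $V$ have the block columns $\beta_z(F)^jB_z$, and let $U$ have the block rows $C_z\beta_z(F)^{L-1-j}$. Both are indexed by nodes $z$ and $0\le j<L$. Put
$$J_1=\bigoplus_z(zI+\eta_zS_L)\otimes I_{r_z}.$$
Let $E_{\rm in}$ and $E_{\rm out}$ be the coordinate embeddings of the positions $j=0$ and $j=L-1$. Since $F=z+\eta_z\beta_z(F)$,
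$$FV=VJ_1+gE_{\rm out}^\top,\qquad UF=J_1U+E_{\rm in}h,\qquad E_{\rm out}^\top(\zeta-J_1)^{-1}E_{\rm in}=D^{-1}.\tag{12}$$

The functions $\chi_z,\varphi_z,\psi_z,\omega_z$ and $\beta_z^j$, for $0\le j\le2L$, are holomorphic in the unit disc and are $O_*(1)$ on $|\zeta|\le1-\varepsilon/16$. Let $f$ be any function with these two properties. Cauchy's formula on the boundary of that smaller disc gives three facts.

* $f(F)=O_*(1)$.
* At a sample point, $f(F)-f(\zeta)=(\zeta-F)\tilde f(F)$ with $\tilde f(F)=O_*(1)$.
* If $f$ vanishes to order $L$ at a node $z$, then $(f/\beta_z^L)(F)=O_*(1)$. By (5), $f(F)B_z^0=O_*(\delta)$.

The first two facts give $U,V,h=O_*(1)$, $g=O_*(\delta)$, and
$$g=\delta\hat g+\delta(\zeta-F)\Phi,\qquad h=\hat h+\Psi(\zeta-F),\qquad\Phi,\Psi=O_*(1).\tag{13}$$

We claim that
$$UV=I+O_*(\delta),\qquad hV=O_*(\delta).\tag{14}$$
Expand $C_z\beta_z(F)^{L-1-i}\beta_{z'}(F)^jB_{z'}$ using (7). Terms containing $\Gamma_{z'}$ carry the factor $\delta$. Terms containing $G_z$ are $O_*(\delta)$, because $\omega_z\beta_z^L$ vanishes to order $L$ at every node. The remaining term is $O_*(\delta)$ if $z\ne z'$. If $z=z'$, then (6) and Lemma 3 show that it equals
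$$C_z^0\beta_z(F)^{L-1-i+j}B_z^0+O_*(\delta)=\mathbf 1_{i=j}I+O_*(\delta).$$
This proves the first claim in (14). Taking $i=-1$ proves the second.

Put $\tilde U=(UV)^{-1}U$, $\Pi=I-V\tilde U$ and $\mathcal H=\ker U$. Every $x$ has a unique expression $x=Vy+\xi$ with $\xi\in\mathcal H$. This change of coordinates and its inverse are $O_*(1)$. By (12), $F$ becomes
$$\begin{bmatrix}J_1+\tilde UgE_{\rm out}^\top&(UV)^{-1}E_{\rm in}h\\\Pi gE_{\rm out}^\top&F_0\end{bmatrix},\qquad F_0=\Pi F|_{\mathcal H}.\tag{15}$$
Deleting the lower left block changes $F$ by $O_*(\delta)$, which we make smaller than $\varepsilon/2$. So all eigenvalues of $F_0$ have modulus at most $1-\varepsilon/2$.

**Lemma 5 (Zero dynamics).** *At every sample point, $\zeta-F_0$ is invertible and*
$$(\zeta-F_0)^{-1}=O_*(1/\delta),\qquad\|h(\zeta-F_0)^{-1}\Pi g\|\le N^{-5}.$$

*Proof.* Suppose $(\zeta-F_0)\xi=e+\Pi gw$ with $\xi,e\in\mathcal H$. Put $v=h\xi$ and $t=\|e\|+\delta\|w\|+\delta\|v\|$. By (15),
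$$(\zeta-F)\xi=e+gw-Vy,\qquad y=(UV)^{-1}E_{\rm in}v+\tilde Ugw=E_{\rm in}v+O_*(t).$$
Note that $(\zeta-J_1)^{-1}=O_*(1)$, and let $x=\xi+V(\zeta-J_1)^{-1}y$. By (12) and (14),
$$(\zeta-F)x=e+gw',\qquad w'=w-D^{-1}v+O_*(t),\qquad hx=v+O_*(t).$$
Both $\delta w'$ and $(\zeta-F)x$ are $O_*(t)$. So by (13), the vector $x'=x-\delta\Phi w'$ satisfies
$$(\zeta-F)x'=e+\delta\hat gw',\qquad\hat hx'=v+O_*(t).$$
Since $\hat\Gamma=\hat gD^{-1}$, the terms in $v$ cancel in $Yx'$:
$$Yx'=e/\delta+\hat gw+O_*(t).$$
Lemma 4 now gives
$$v=\hat hY^{-1}\hat g\,w+O_*\big(\|e\|/\delta+\delta\|w\|+\delta\|v\|\big).$$
For large $c_3$ this implies $\|v\|\le N^{-5}\|w\|+O_*(\|e\|/\delta)$.

With $w=0$, we find in turn that $v,x',x,\xi$ are $O_*(\|e\|/\delta)$. This proves invertibility and the first bound. With $e=0$, we obtain the second. ∎

### E. Proof of Theorem 2

Fix $c_3$, large enough also that $\|\tilde Ug\|\le N^{-2}$. From now on $\Xi^{O(1)}$ may depend on all three constants.

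*From sample points to contours.* Let $\zeta_0$ have distance exactly $N^{-3}$ from the spectrum of $F_0$. Consider the disc of radius $N^{-3}/(4n)$ around $\zeta_0$. It lies in $\{|\zeta|\le1-\varepsilon/4\}$, and each of its points is within $3a$ of a sample point inside it. On this disc, $|\det(\zeta-F_0)|\le2|\det(\zeta_0-F_0)|$.

Multiply either function in Lemma 5 by $\det(\zeta-F_0)$. The result is a matrix polynomial of degree at most $n$. Since $12n^2N^3a\le1/2$, Bernstein's inequality shows that its maximum on the disc is at most twice its maximum over the sample points there. Hence both bounds of Lemma 5 hold at $\zeta_0$, up to a factor $4$.

*Clusters.* Take the union of the closed discs of radius $N^{-3}$ around the eigenvalues of $F_0$. It has at most $n$ components. Each has diameter at most $2nN^{-3}$, and the total boundary length is at most $2\pi nN^{-3}$.

Choose a point $z_i$ in each component, compatibly with conjugation. A self-conjugate component meets the real axis, and there we take $z_i$ real. All $|z_i|\le1$. Let $\Pi_i$ be the corresponding spectral projection of $F_0$, and put $Z_i=(F_0-z_i)/(2nN^{-3})$. Integrating over the boundary of the component gives, for all $j\ge0$,
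$$\|Z_i^j\Pi_i\|\le\Xi^{O(1)},\qquad\|hZ_i^j\Pi_i\Pi g\|\le\theta,\qquad\text{where }\theta=N^{-5}.$$

*Renorming.* Choose $\nu=\Xi^{-O(1)}$ so that $\nu\|Z_i^j\Pi_i\Pi g\|\le\sqrt\theta$ for all $i,j$. Define a Hilbert norm on $\mathcal H$ by
$$\|\xi\|_\circ^2=\sum_i\sum_{j\ge0}4^{-j}\Big(\theta^{-1}\|hZ_i^j\Pi_i\xi\|^2+\nu^2\|Z_i^j\Pi_i\xi\|^2\Big).$$
It is equivalent to the Euclidean norm within a factor $\Xi^{O(1)}$. The ranges of the $\Pi_i$ are mutually orthogonal in it, and $Z_i$ has norm at most $2$ on the range of $\Pi_i$. Therefore
$$\Big\|F_0-\sum_iz_i\Pi_i\Big\|_\circ\le4nN^{-3},\qquad\|h\xi\|\le\sqrt{n\theta}\,\|\xi\|_\circ,\qquad\|\Pi gw\|_\circ\le\sqrt{3n\theta}\,\|w\|.$$

Extend the columns of $V$ by $\|\cdot\|_\circ$-orthonormal bases of these ranges. The resulting basis has condition number $\Xi^{O(1)}$. In it, (15) differs from $J_1\oplus\bigoplus_iz_iI$ by at most
$$N^{-2}+2\sqrt{n\theta}+\sqrt{3n\theta}+4nN^{-3}\le1/N.$$

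*Real form.* Conjugation preserves $\mathcal H$ and $\|\cdot\|_\circ$, and it commutes with $F_0$. So we can choose conjugate bases on conjugate clusters and real bases on self-conjugate ones. The columns of $V$ already come in conjugate pairs, since no node is real.

Replace each pair $(v,\bar v)$ by $(\sqrt2\operatorname{Re}v,\sqrt2\operatorname{Im}v)$, and list the real clusters last. This change of coordinates is unitary and turns $\operatorname{diag}(z,\bar z)$ into $R(z)$. It gives the required real $W$ and $J$. ∎

## V. Construction of the RCI Set with a Size Guarantee

**Theorem 6 (Universal template).** *There is an absolute constant $c$ with the following property. In the setting of Section III, let $q\ge2$, $0<\varepsilon\le1/2$, $\lambda=(1-\varepsilon)\lambda_q$, and*
$$\kappa=\sqrt{n+m}\,\exp\Big(c\log^2\frac n\varepsilon\,\log\frac1\varepsilon\Big).$$
*If $(1+\rho)\kappa\,\mathcal W\subseteq\mathcal S_\lambda$, then Problem 1 with $P=P_q$ has a solution with*
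$$\mathcal S_\lambda\subseteq\kappa\,\mathcal C.$$
*The construction uses only the data, the sets $\mathcal X,\mathcal U,\mathcal W$, and the numbers $q,\varepsilon$.*

*Proof.* Write $\mathcal S=\mathcal S_\lambda$. It has nonempty interior because it contains a multiple of $\mathcal W$. Put $\mu_j=(1-j\varepsilon/4)\lambda_q$ for $j=1,2,3$.

*The gain.* Pick any $M_0\in\mathcal M$. By (2), every $x\in\mathcal S$ admits $u\in\mathcal U$ with
$$M_0(x,u)\in\lambda\mathcal S+2\rho\mathcal W\subseteq(\lambda+2/\kappa)\mathcal S\subseteq\mu_3\mathcal S.$$
By scaling, from every $x\in\mathcal S$ the model $M_0$ has a trajectory with $(x_k,u_k)\in\mu_3^k(\mathcal X\times\mathcal U)$.

John's theorem gives a positive definite quadratic form $Q$ with
$$\{Q\le1\}\subseteq\mathcal X\times\mathcal U\subseteq\{Q\le n+m\}.$$
Let $\mathcal V(x)$ be the infimum of $\sum_k\mu_2^{-2k}Q(x_k,u_k)$ over trajectories of $M_0$ from $x$. Since $\mu_3/\mu_2\le1-\varepsilon/4$, we have $\mathcal V\le4(n+m)/\varepsilon$ on $\mathcal S$. So $\mathcal V$ is finite everywhere.

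By linear-quadratic theory, $\mathcal V$ is a positive definite quadratic form, and there is a gain $K$ with
$$\mathcal V(x)=Q(x,Kx)+\mu_2^{-2}\mathcal V(A_Kx),\qquad A_K=M_0\begin{bmatrix}I\\K\end{bmatrix}.$$
Choose state coordinates in which $\mathcal V(x)=\|x\|^2$. Then
$$\|A_K\|\le\mu_2,\qquad\mathbb B\subseteq\mathcal X,\qquad K\mathbb B\subseteq\mathcal U,\qquad\mathcal S\subseteq2\sqrt{(n+m)/\varepsilon}\;\mathbb B.$$

*The set.* The matrix $F=A_K/\mu_1$ has norm at most $1-\varepsilon/4$. Apply Theorem 2 with $\varepsilon/4$ and $N=8n/\varepsilon$. Scale $W$ so that $\|W\|=1/\sqrt n$, and let $\mathcal C=W\Theta_q$. Then $\mathcal C\subseteq\mathbb B$, so the constraints hold. Also
$$\mathcal S\subseteq\kappa_0\mathcal C,\qquad\kappa_0=2\sqrt{n(n+m)/\varepsilon}\,\operatorname{cond}W.$$

Group the real scalars of $J$ in pairs, leaving one over if $n$ is odd. In each block row of $J$, the norms of the blocks then sum to at most $1$. Each polygon lies between the discs of radii $1$ and $1/\lambda_q$, so $J\Theta_q\subseteq\lambda_q^{-1}\Theta_q$. Moreover, $E\Theta_q\subseteq(\sqrt n/N)\Theta_q\subseteq(\varepsilon/8)\Theta_q$. Since $W^{-1}A_KW=\mu_1(J+E)$,
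$$A_K\mathcal C\subseteq(1-\varepsilon/8)\,\mathcal C.$$

*Robustness.* For any $M\in\mathcal M$, inclusion (2) gives
$$M\begin{bmatrix}I\\K\end{bmatrix}\mathcal C+\mathcal W\subseteq\Big(1-\frac\varepsilon8\Big)\mathcal C+(1+2\rho)\mathcal W\subseteq\Big(1-\frac\varepsilon8+\frac{2\kappa_0}\kappa\Big)\mathcal C.$$
For large $c$ we have $\kappa\ge16\kappa_0/\varepsilon$, which completes the proof. ∎

In particular, the best volume in Problem 1 satisfies $(\operatorname{vol}\mathcal C/\operatorname{vol}\mathcal S_\lambda)^{1/n}\ge1/\kappa$.

*Remark 2.* Given $\lambda\in[1/2,1)$, take the least $q\ge2$ with $\lambda_q\ge\sqrt\lambda$. Then $(1-\lambda)/2\le\varepsilon\le1/2$ and $n_p=O(n/\sqrt{1-\lambda})$. For fixed $\lambda$, the template has $O(n)$ facets and $\kappa=\sqrt{n+m}\;n^{O(\log n)}$ as $n\to\infty$.

*Remark 3.* Some growth of $\kappa$ is unavoidable. Take $A=0$ and $\mathbb B\subseteq\mathcal X\subseteq2\mathbb B$, so that $\mathcal S_\lambda=\mathcal X$. If $\mathbb B/\kappa\subseteq\mathcal C\subseteq2\mathbb B$, averaging the gauge of $\mathcal C$ over a standard Gaussian vector gives $\kappa=\Omega(\sqrt{n/\log(2n_p)})$.

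## VI. Examples

### A. A bank of identical oscillators

Let $n$ be even, $\mathbb B\subseteq\mathcal X$, $B=0$ and $A=I_{n/2}\otimes R(\lambda e^{i\alpha})$. Then $\mathbb B\subseteq\mathcal S_\lambda$. Whatever the data and the noise level, a solution of Problem 1 must satisfy $A\mathcal C\subseteq\mathcal C$. For $n=2$, the next two bounds follow from the work of Dmitriev and Dynkin [22].

**Proposition 1 (Sharp threshold).** *If $\lambda_q<\lambda<1$ and $\alpha=\pi/2q$, then Problem 1 with $P=P_q$ is infeasible.*

*Proof.* Suppose $H=W^{-1}AW$ maps $\Theta_q$ into itself, and let $H_{ij}$ be its $2\times2$ blocks. Let $p$ be a unit facet normal of the polygon. The polygon contains the unit disc and the vertices $p\pm\tan\alpha\,p^\perp$. Hence, for each $i$,
$$p^\top H_{ii}p+\tan\alpha\,|p^\top H_{ii}p^\perp|+\sum_{j\ne i}\|H_{ij}^\top p\|\le1.$$
Let $\Sigma=(H-H^\top)/2$, and let $\|\cdot\|_{\rm nuc}$ be the sum of the singular values. The average of $pp^\top$ over the normals is $I/2$. Also $\|H_{ij}^\top p\|\ge p^\top H_{ij}Op$ for every orthogonal $O$. Averaging over $p$ and summing over $i$ gives
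$$n\ge\operatorname{tr}H+\tan\alpha\sum_i\|\Sigma_{ii}\|_{\rm nuc}+\sum_{i\ne j}\|H_{ij}\|_{\rm nuc}\ge\operatorname{tr}H+\tan\alpha\,\|\Sigma\|_{\rm nuc},$$
where we used $\tan\alpha\le1$. We have $\operatorname{tr}H=n\lambda\cos\alpha$. The diagonal of $\Sigma$ in a Schur basis of $H$ shows that $\|\Sigma\|_{\rm nuc}\ge n\lambda\sin\alpha$. Thus $1\ge\lambda/\cos\alpha$, a contradiction. ∎

**Proposition 2 (Optimal complexity).** *For every $\lambda\in[1/2,1)$ there is an angle $\alpha$ such that feasibility of Problem 1, with any $P$, requires $n_p\ge n/(1600\sqrt{1-\lambda})$.*

*Proof.* Let $k=\lfloor1/(50\sqrt{1-\lambda})\rfloor$. If $k=0$, the claim follows from $n_p\ge n$. Otherwise take $\alpha=\pi/k$ and $z=\lambda e^{i\alpha}$. Identify $\mathbb R^n$ with $\mathbb C^{n/2}$. The polar $\mathcal K$ of $\mathcal C$ has at most $2n_p$ vertices and satisfies $z\mathcal K\subseteq\mathcal K$.

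By uniqueness, the smallest ellipsoid containing all the sets $e^{i\phi}\mathcal K$ is the unit ball of a Hermitian norm. We use that norm. The contact points are unimodular multiples of unit-norm vertices of $\mathcal K$. John's weights sum to $n$, and $\sum_jw_j|\langle u_j,v\rangle|^2=2$ for every unit vector $v$. So the contact points within angle $\pi/4$ of a complex line have total weight at most $4$. Hence at least $n/4$ unit-norm vertices span complex lines with pairwise angles above $\pi/4$.

From one such vertex $p_0$, run a Markov chain on the vertices with $\mathbb E[p_{t+1}\mid p_t]=zp_t$. Then $m_t=z^{-t}p_t$ is a martingale, and
$$\mathbb E\sum_{t<k}\|m_{t+1}-m_t\|^2\le\lambda^{-2k}-1\le8k(1-\lambda)\le\frac1{300k}.$$
By the Markov and Doob inequalities, some path satisfies both
$$\sum_{t<k}\|m_{t+1}-m_t\|^2\le\frac1{100k},\qquad\max_{t\le k}\|m_t-p_0\|\le\frac1{10}.\tag{16}$$

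If $p_s=p_t$ with $s<t\le k$ on this path, then
$$\|m_t-m_s\|=\|m_s\|\,|z^{s-t}-1|\ge(t-s)/k.$$
This loop contributes at least $(t-s)/k^2$ to the sum in (16). If the path visited at most $k/2$ distinct vertices, loop erasure would give disjoint loops of total length at least $k/2$, contradicting (16).

So the path visits more than $k/2$ vertices. By (16), their complex lines are within angle $\arcsin(1/10)$ of the line of $p_0$. Paths from the different starting vertices are therefore disjoint, and $2n_p\ge nk/8$. Finally, $k\ge1/(100\sqrt{1-\lambda})$. ∎

### B. A delay line

The nontrivial Jordan blocks in Theorem 2 cannot be removed.

**Proposition 3.** *Let $F=S_n/2$. If $W^{-1}FW=J+E$ with $J$ normal and $\|E\|\le1/(16\sqrt n)$, then $\operatorname{cond}W\ge2^n/(8\sqrt n)$.*

*Proof.* By comparing areas, some $\zeta$ with $0<|\zeta|\le1/4$ has distance at least $1/(8\sqrt n)$ from the spectrum of $J$. Then $\|(\zeta-J-E)^{-1}\|\le16\sqrt n$. The corner entry of $(\zeta-F)^{-1}$ has modulus $2^{1-n}|\zeta|^{-n}\ge2^{n+1}$. ∎

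## VII. Conclusions

The template of a restricted-complexity RCI set can be chosen before the plant is known. For symmetric constraints, informative data and sufficiently small noise, a product of regular polygons comes within a quasi-polynomial factor of the largest contractive set of the true plant, given a margin below the rate $\cos(\pi/2q)$. In even dimension that rate is sharp, and the number of facets has optimal order.

Two questions remain open. The first is whether the factors in Theorems 2 and 6 can be made polynomial. The second is whether a practical method, such as a suitably initialized version of the iteration in [5], can achieve a comparable guarantee.

## References

[1] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed., Birkhäuser, 2015.

[2] T. B. Blanco, M. Cannon and B. De Moor, "On efficient computation of low-complexity controlled invariant sets for uncertain linear systems," *Int. J. Control*, 83, 2010.

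[3] F. Tahir and I. M. Jaimoukha, "Low-complexity polytopic invariant sets for linear systems subject to norm-bounded uncertainty," *IEEE Trans. Autom. Control*, 60, 2015.

[4] A. Gupta, H. Köroğlu and P. Falcone, "Restricted-complexity characterization of control-invariant domains with application to lateral vehicle dynamics control," *IEEE CDC*, 2017.

[5] M. Mejari and A. Gupta, "Direct data-driven computation of polytopic robust control invariant sets and state-feedback controllers," *IEEE CDC*, 2023.

[6] G. Bitsoris, "Positively invariant polyhedral sets of discrete-time linear systems," *Int. J. Control*, 47, 1988.

[7] J.-C. Hennet and J.-B. Lasserre, "Construction of positively invariant polytopes for stable linear systems," *IFAC World Congress*, 1993.

[8] Z. Sun, B. D. O. Anderson and W. Chen, "A note on real similarity to a diagonal dominant matrix," arXiv:2302.11678.

[9] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: the theory and application of maximal output admissible sets," *IEEE Trans. Autom. Control*, 36, 1991.

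[10] B. Houska, M. A. Müller and M. E. Villanueva, "On universal Minkowski classes of polytopes: theory and applications," arXiv:2610.41966.

[11] E. B. Davies, "Approximate diagonalization," *SIAM J. Matrix Anal. Appl.*, 29, 2007.

[12] J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, "Gaussian regularization of the pseudospectrum and Davies' conjecture," arXiv:1906.11819.

[13] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, "Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time," arXiv:1912.08805.

[14] M. J. Colbrook, "Deterministic regularisation of the nonsymmetric eigenproblem," arXiv:2611.28614.

[15] J. W. Demmel, *A Numerical Analyst's Jordan Canonical Form*, Ph.D. thesis, UC Berkeley, 1983.

[16] M. Trojanowski and M. Wojtylak, "An encoder-transformer architecture for recognition of the Jordan structure of a matrix," arXiv:2606.18185.

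[17] J. Sjöstrand and M. Zworski, "Elementary linear algebra for advanced spectral problems," *Ann. Inst. Fourier*, 57, 2007.

[18] A. Isidori, *Nonlinear Control Systems*, 3rd ed., Springer, 1995.

[19] G.-C. Rota, "On models for linear operators," *Comm. Pure Appl. Math.*, 13, 1960.

[20] W. K. Hayman and P. B. Kennedy, *Subharmonic Functions*, Vol. I, Academic Press, 1976.

[21] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.

[22] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, 10, 1946.
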